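# Topological Characterization of the Kronecker Indices of Stable Multivariate ARMA(p,p) Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the real stable ARMA(p,p) systems with $m\ge2$ components, under the $\ell^2$ distance between Markov parameters and with no invertibility condition on the MA part. It is shown that two such systems have homeomorphic pointed neighborhoods in this class if and only if their Kronecker indices coincide up to order. In that case a homeomorphism of the whole class takes one system to the other. The same holds in the ARMA(p,p)-irreducible class, where the largest index is exactly $p$. Removing one system of McMillan degree $n$ from the full class is shown to leave a space homotopy equivalent to the sphere of dimension $m(mp+n)-1$. This follows from an explicit continuous map which assigns to every system of the class a stable ARMA(p,p) model reproducing it within any prescribed tolerance.

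MSC-class: 93B29; 93B10; 93B30; 62M10

## 1 Introduction

It has been known since Hannan [11] that a vector ARMA model of given orders need not be determined by its transfer function. Deistler [5] and Hannan and Deistler [12] described the sets of equivalent models and the closures of the usual parameter spaces; see [6] for a recent review. The customary remedy is to fix the Kronecker indices, or at least their sum, the McMillan degree.

The systems of one McMillan degree form a differentiable manifold [4], [13]. The global topology of this manifold and of its relatives was studied by Brockett [2], Segal [21] and Helmke [16], and Hazewinkel [15] found in it an obstruction to continuous canonical forms. Wang and Rosenthal [23] gave a cell structure to a compact space of systems of bounded degree. On a manifold all points look alike, so its local topology carries no trace of the individual indices.

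Farias Neto [7] fixed the largest index $p$ instead of the sum. He showed that the resulting ARMA(p,p)-irreducible class is not a differentiable manifold, and compared its non-generic systems to the vertex of a double cone. This leaves a question: how many different kinds of vertex are there, and what does each one reveal about the system that lies on it?

It will be shown that, for stable systems with at least two components, there is exactly one topological type for each unordered list of Kronecker indices. The indices, which are defined by linear algebra on the Hankel matrix, can therefore be recovered from the open sets of the class alone. The comparison with the cone is also made exact for the class of all stable ARMA(p,p) systems: puncturing it gives a homotopy sphere, whose dimension is too small precisely at the non-generic systems. To the author's knowledge, neither the local homeomorphism types nor the local homology of these classes has been determined before.

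The class is not locally compact at its non-generic systems, and its parametrization is not proper. The standard theorems on stratified sets and on proper maps with contractible fibers therefore do not apply, and two constructions take their place. The first is a regularization of the modified least squares method of Mullis and Roberts [20], extended to several variables by Inouye [17]. The second is a damped version of output injection, whose transitivity on observable pairs with given indices is the dual of Brunovský's theorem [3]. The continuity of the resulting flow is proved by the device of Verdier's rugose vector fields [22].

## 2 Definitions

Integers $m\ge2$ and $p\ge1$ are fixed throughout. To the model

$$y_t+A_1y_{t-1}+\dots+A_py_{t-p}=\varepsilon_t+B_1\varepsilon_{t-1}+\dots+B_p\varepsilon_{t-p},$$

with real $m\times m$ coefficients, associate

$$D(z)=z^pI+\sum_{i=1}^pA_iz^{p-i},\qquad N(z)=\sum_{i=1}^p(B_i-A_i)z^{p-i}.$$

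A square polynomial matrix is *stable* if all zeros of its determinant lie in $|z|<1$. The pairs $(D,N)$ with $D$ stable form an open set $\Theta\subset\mathbb R^{2pm^2}$. The transfer function of the model is $I+H$, where

$$H=\pi(D,N)=D^{-1}N=\sum_{s\ge1}H_sz^{-s}.$$

Since the constant term is always $I$, the word *system* will refer to $H$.

Let $|\cdot|$ be the Frobenius norm. For a Laurent series $F=\sum F_sz^{-s}$ on the unit circle, put $\|F\|^2=\sum|F_s|^2$ and $\|F\|_1=\sum|F_s|$, and let $\|F\|_\infty$ be the supremum of its operator norm. The projection $P_+$ retains the nonnegative powers of $z$, and $P_-$ the negative ones. The real series with only negative powers and with $\|F\|<\infty$, or $\|F\|_1<\infty$, form the spaces $\ell^2$ and $\ell^1$. Unless otherwise stated the topology is that of $\ell^2$, as in [7].

For $H\in\ell^2$, let $E(H)$ be the module of polynomial rows $a$ such that $aH$ is polynomial. These rows are the linear relations among the rows of the Hankel matrix $(H_{i+j-1})$. The codimension $n(H)$ of $E(H)$ in $\mathbb R[z]^m$ is the McMillan degree. It is finite exactly when $H$ is rational, and then the poles of $H$ lie in $|z|<1$. The following standard facts will be used [8], [12], [13], [18].

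**(a)** For rational $H$, the module $E(H)$ has a *reduced basis*. This is a stable matrix $D^0$ whose rows generate $E(H)$ and whose matrix $D_h$ of leading row coefficients is invertible. Its row degrees $n_1,\dots,n_m$ are, up to order, the Kronecker indices, and their sum is $n(H)$. For every polynomial row $b$, $\deg bD^0=\max_i(\deg b_i+n_i)$. For polynomial $M$, the fraction $(D^0)^{-1}M$ is strictly proper if and only if row $i$ of $M$ has degree less than $n_i$ for every $i$.

**(b)** If $H=\tilde D^{-1}\tilde N$ with polynomial factors, the rows of $\tilde D$ generate $E(H)$ if and only if the pair is left coprime.

**(c)** The set $\mathcal S_n$ of systems of degree $n$ is a manifold of dimension $2mn$. The topologies of $\ell^1$ and $\ell^2$ agree on it, because locally a minimal realization is a continuous function of finitely many Markov parameters.

Let $\rho_l(H)$ be the rank of the first $l$ block rows of the Hankel matrix, and let

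$$d_l(H)=lm-\rho_l(H)=\dim\{a\in E(H):\deg a<l\}.$$

The functions $\rho_l$ and $n=\sup_l\rho_l$ are lower semicontinuous. For rational $H$, with $x_+=\max(x,0)$,

$$d_l(H)=\sum_i(l-n_i)_+,\qquad \rho_l(H)=\sum_i\min(n_i,l).\tag{1}$$

The **ARMA(p,p) class** is $\mathcal A_p=\pi(\Theta)$. It consists of the rational systems with all $n_i\le p$. Necessity follows from (a), and for sufficiency one takes $D=D_h^{-1}\operatorname{diag}(z^{p-n_i})D^0$. By (1), for rational $H$,

$$H\in\mathcal A_p\iff d_p(H)=pm-n(H).\tag{2}$$

For $H\in\mathcal A_p$ put

$$k(H)=pm-n(H),\qquad \mu(H)=\#\{i:n_i=p\}.$$

The **ARMA(p,p)-irreducible class** of [7] is $\mathcal I_p=\{H\in\mathcal A_p:\mu(H)\ge1\}$. A system is *generic* if $k(H)=0$.

## 3 Why there is an approximate canonical form

For $H\in\ell^2$, let $K(H)$ be the positive semidefinite matrix with blocks

$$K(H)_{ij}=\sum_{s\ge1}H_{i+s}H_{j+s}^T,\qquad 0\le i,j\le p.$$

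Let $\mathcal T$ be the convex cone of symmetric positive definite block Toeplitz matrices of the same size, and let $\tau(T)$ be the trace of a diagonal block of $T$. For $T\in\mathcal T$, the equations

$$(A_p,\dots,A_1,I)\,(K(H)+T)=(0,\dots,0,*),\qquad N=P_+(DH)\tag{3}$$

determine a pair $\sigma(H,T)=(D,N)$, which is continuous in $(H,T)$. With $T=0$ these are the equations of [17], [20], and they are singular at non-generic systems. The next theorem controls the regularized solution near such systems too.

**Theorem 1.** *For all $H\in\ell^2$ and $T\in\mathcal T$, the pair $\sigma(H,T)$ belongs to $\Theta$. For each $H^0\in\mathcal A_p$ there is a constant $c$ such that, for all these $H$ and $T$,*

$$\|\pi\sigma(H,T)-H^0\|\le c\,\big(\|H-H^0\|^2+\tau(T)\big)^{1/2}.\tag{4}$$

**Proof:** Choose a basis $w_{ij}$ of $\mathbb R^{m(p+1)}$, with $0\le i\le p$ and $1\le j\le m$, whose Gram matrix is $T$. As $T$ is block Toeplitz, there is an orthogonal map $O$ with $Ow_{ij}=w_{i+1,j}$ for $i<p$.

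Form the orthogonal sum of the space of square summable sequences of rows with $\mathbb R^{m(p+1)}$. Let $S$ act as the backward shift on the first summand and as $O$ on the second. Let $e(v)$ be the first term of the sequence component of $v$. Then

$$\|Sv\|^2+|e(v)|^2=\|v\|^2.\tag{5}$$

Let $h_j$ be the sequence of $j$-th rows of $H_1,H_2,\dots$, put $x_j=h_j\oplus w_{0j}$, and write $x$ for the column of the $x_j$. The vectors $S^ix_j$, $0\le i\le p$, have Gram matrix $K(H)+T$, so they are independent. Let $V$ be the span of those with $i<p$, let $P$ be the orthogonal projection on $V$, and put $F=PS$. By (3),

$$F^ix=S^ix\quad(i<p),\qquad F^px+A_1F^{p-1}x+\dots+A_px=0.\tag{6}$$

Hence $\det D$ is the characteristic polynomial of $F$ on $V$.

Suppose that $Fv=\lambda v$, with $|\lambda|\ge1$ and $v\ne0$ in the complexification of $V$. Then $\|PSv\|\ge\|Sv\|$, so $Sv=\lambda v$. Comparing the terms $S^ix_j$ with highest $i$ contradicts their independence. Thus $D$ is stable.

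By (5), the map $\Omega v=(e(F^sv))_{s\ge0}$ has norm at most one. By (6), the $j$-th row of $\pi\sigma(H,T)$ is $\Omega x_j$. Identify the row sequence $h^0_j$ of $H^0$ with $h_j^0\oplus0$, and put $\eta^2=\|H-H^0\|^2+\tau(T)$. Then $\|x_j-h^0_j\|\le\eta$. The identity

$$F^s-S^s=-\sum_{l=1}^sF^{s-l}(I-P)S^l$$

expresses $\Omega h^0_j-h^0_j$ as a sum of shifts of the sequences $-\Omega(I-P)S^lh^0_j$. Therefore

$$\|\Omega x_j-h_j^0\|\le\eta+\sum_{l\ge1}\operatorname{dist}(S^lh^0_j,V).$$

A fixed stable model of $H^0$ expresses $S^lh^0_j$ as a combination of the $S^ih^0_{j'}$ with $i<p$, with coefficients that decay geometrically in $l$. Each of these vectors is within $\eta$ of $S^ix_{j'}\in V$. This gives (4). **Q.E.D.**

**Theorem 2.** *Let $U$ be open in $\mathcal A_p$ and let $\epsilon:U\to(0,\infty)$ be continuous. Then $\pi:\pi^{-1}(U)\to U$ is a homotopy equivalence. It has a homotopy inverse $f$ such that $\|\pi f(H)-H\|<\epsilon(H)$ for all $H\in U$.*

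**Proof:** By (4) and a partition of unity, there is a continuous $\delta:U\to(0,\infty)$ such that

$$\tau(T)\le\delta(H)\ \Longrightarrow\ \pi\sigma(H,T)\in U\ \text{ and }\ \|\pi\sigma(H,T)-H\|<\epsilon(H).$$

Let $T_*=I/m$, so that $\tau(T_*)=1$, and put $f(H)=\sigma(H,\delta(H)T_*)$. By (4), the map $(H,t)\mapsto\pi\sigma(H,t\delta(H)T_*)$ extends continuously to $t=0$ with value $H$. So $\pi f$ is homotopic to the identity of $U$.

For $\theta=(D,N)\in\Theta$, consider the stationary autoregression $v_t+A_1v_{t-1}+\dots+A_pv_{t-p}=\varepsilon_t$ with noise covariance $I$. Let $T_\theta\in\mathcal T$ be the covariance matrix of $(v_0,\dots,v_p)$, scaled so that $\tau(T_\theta)=1$. It is continuous in $\theta$. By the Yule–Walker equations, the first $p$ blocks of $(A_p,\dots,A_1,I)T_\theta$ vanish. Also $(A_p,\dots,A_1,I)K(\pi\theta)=0$. Hence $\sigma(\pi\theta,rT_\theta)=\theta$ for every $r>0$, and

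$$(\theta,t)\mapsto\sigma\big(\pi\theta,\ \delta(\pi\theta)\,((1-t)T_\theta+tT_*)\big)$$

is a homotopy in $\pi^{-1}(U)$ from the identity to $f\pi$. **Q.E.D.**

## 4 The punctured ARMA(p,p) class

Theorem 2 transfers questions about the class to its parameter space.

**Theorem 3.** *Let $H\in\mathcal A_p$ have McMillan degree $n$, and put $r=m(mp+n)$. Then $\mathcal A_p\setminus\{H\}$ is homotopy equivalent to the sphere of dimension $r-1$. The local integral homology of $\mathcal A_p$ at $H$ is $\mathbb Z$ in degree $r$ and zero in all other degrees.*

**Proof:** The pairs $(D,DH)$, with $D$ monic of degree $p$ and with rows in $E(H)$, form an affine space of dimension $m\,d_p(H)=mk$, where $k=k(H)$; compare [5], [12]. The fiber $\mathcal F=\pi^{-1}(H)$ is its intersection with $\Theta$. It is thus a closed submanifold of $\Theta$, with trivial normal bundle and codimension $2pm^2-mk=r$.

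The fiber is contractible. By (a), its elements are given by $D=MD^0$, where $M$ is stable, column $j$ of $M$ has degree at most $p-n_j$, and the coefficients of these powers form $D_h^{-1}$. The deformation

$$M_t(z)=M(z/t)\operatorname{diag}(t^{p-n_j}),\qquad 0\le t\le1,$$

is polynomial in $t$, preserves these conditions, and equals $D_h^{-1}\operatorname{diag}(z^{p-n_j})$ at $t=0$. Likewise $(t^pD(z/t),tN)$ contracts $\Theta$.

By the Thom isomorphism, the homology of $(\Theta,\Theta\setminus\mathcal F)$ is $\mathbb Z$ in degree $r$ and zero otherwise. So $\Theta\setminus\mathcal F$ has the homology of an $(r-1)$-sphere. Since $r\ge4$, it is simply connected by general position. By the theorems of Hurewicz and Whitehead it is homotopy equivalent to that sphere. Theorem 2 gives the same conclusion for $\mathcal A_p\setminus\{H\}$.

Finally, $\mathcal A_p$ is contractible, so the exact sequence of the pair gives the local homology. **Q.E.D.**

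**Remark 1.** At a generic system the sphere has dimension $2pm^2-1$, as on a manifold. Each unit of McMillan degree that is lost lowers this dimension by $m$. The systems with $n>m(p-1)$ form an open subset of $\mathcal A_p$ contained in $\mathcal I_p$, so at these systems $\mathcal I_p$ has the same local homology.

**Remark 2.** The tolerance in Theorem 2 cannot be zero near a non-generic system. A continuous $f$ with $\pi f=\mathrm{id}$ on $U$ would satisfy $f\pi=\mathrm{id}$ on the coprime pairs, whose fibers are points. These pairs are dense, so $\pi$ would be injective on $\pi^{-1}(U)$, although a fiber has dimension $mk>0$.

**Example 1.** For $m=2$ and $p=1$, the indices $(1,1)$, $(1,0)$ and $(0,0)$ give spheres of dimensions 7, 5 and 3.

## 5 Classification of the singularities

The sphere detects only the sum of the indices. The homeomorphism type detects each of them, and nothing else.

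**Theorem 4.** *Let $m\ge2$, let $\mathcal C$ be $\mathcal A_p$ or $\mathcal I_p$, and let $H,H'\in\mathcal C$. The following statements are equivalent:*

1. *$H$ and $H'$ have the same Kronecker indices, up to order.*
2. *Some homeomorphism of $\mathcal C$ onto itself takes $H$ to $H'$.*
3. *Some homeomorphism between open subsets of $\mathcal C$ takes $H$ to $H'$.*

The proof occupies Sections 5.1 to 5.5. For $\nu=(n_1,\dots,n_m)$, with $0\le n_i\le p$ and sum $n$, put

$$\Lambda=\operatorname{diag}(z^{n_i}),\qquad H^\nu=P_-(\Lambda^{-1}).$$

The diagonal system $H^\nu$ has indices $\nu$. Let $\mathcal P_\nu$ be the space of real polynomial $m\times m$ matrices whose row $i$ has degree less than $n_i$ for every $i$.

### 5.1 Homeomorphisms of the class

Output injection moves the poles of a system while keeping its indices. However, systems close to a given one in $\ell^2$ may have poles arbitrarily near the unit circle, and these must not be pushed across it. The injection will therefore be damped at the frequencies where the system is large.

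**Theorem 5.** *If $H\in\mathcal A_p$ has indices $\nu$, some homeomorphism of $\mathcal A_p$ takes $H$ to $H^\nu$.*

**Proof:** For $n=0$ there is nothing to prove, so let $n\ge1$.

*Step 1: a path.* Let $\Theta_\nu$ consist of the pairs $(\tilde D,\tilde N)$ with $\tilde D\in\Lambda+\mathcal P_\nu$ stable and $\tilde N\in\mathcal P_\nu$. It is open in an affine space, and it is connected through $(\operatorname{diag}(t^{n_i})\tilde D(z/t),t\tilde N)$.

Its non-coprime pairs form a closed semialgebraic set of codimension at least two. To see this, note first that the $\tilde D$ which vanish entirely at some real point form a set that is empty or has codimension at least $m^2-1$. Take any other $\tilde D$ and one of the finitely many zeros $\lambda$ of its determinant. Let the $q$ rows of $V$ be a basis of the left kernel of $\tilde D(\lambda)$, real if $\lambda$ is real. Coprimeness fails at $\lambda$ exactly when $V\tilde N(\lambda)$ has rank less than $q$.

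Every real polynomial matrix is congruent to an element of $\mathcal P_\nu$ modulo $\tilde D\,\mathbb R[z]^{m\times m}$. So $\tilde N\mapsto V\tilde N(\lambda)$ maps onto $\mathbb R^{q\times m}$ for real $\lambda$, and onto $\mathbb C^{q\times m}$ otherwise. In the first case $q<m$, and rank deficiency has codimension $m-q+1\ge2$. In the second it has real codimension $2(m-q+1)\ge2$.

It follows that the coprime pairs form a connected open set. It contains $(\Lambda,\Lambda H^\nu)$, and also $(D^0D_h^{-1},D^0H)$, which represents $D_hH$. Multiplication by $D_h$ is a homeomorphism of $\mathcal A_p$. It is therefore enough to take a smooth path of coprime pairs in $\Theta_\nu$, put $G_t=\tilde D_t^{-1}\tilde N_t$ for $0\le t\le1$, and find a homeomorphism of $\mathcal A_p$ that takes $G_0$ to $G_1$. From now on $H$ denotes a variable system of $\mathcal A_p$.

*Step 2: the damping factor.* On the unit circle write $h=-\frac12\log(1+|H|^2)=\sum_sh_sz^s$, and put

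$$g_H=\exp\Big(h_0+2\sum_{s>0}h_sz^s\Big).$$

This scalar function has real coefficients and is analytic and zero-free on a neighborhood of the closed disc. On the circle $|g_H|=e^h$, so $|g_H|\le1$ and $|Hg_H|\le1$. The function $x\mapsto\frac12\log(1+x^2)$ has Lipschitz constant $\frac12$, and the exponential has Lipschitz constant 1 on the closed left half-plane. Hence

$$\|g_H-g_{H'}\|\le\|H-H'\|.\tag{7}$$

*Step 3: the vector field.* Let $H=D^{-1}N$ be any polynomial fraction and let $\chi$ be analytic on the closed disc. Then $DP_-(H\chi)=N\chi-DP_+(H\chi)$ has no negative powers and finitely many positive ones, so it is polynomial. By (a), the linear map

$$\varphi\mapsto\tilde D_tP_-(G_tg_{G_t}\varphi),$$

defined on polynomial matrices of degree less than $n$, takes values in $\mathcal P_\nu$.

This map is onto. Write $\tilde D_tY_1+\tilde N_tY_2=I$ with polynomial $Y_1,Y_2$. Given $M\in\mathcal P_\nu$, let $\varphi$ interpolate $g_{G_t}^{-1}Y_2M$ at the zeros of $\det\tilde D_t$, with multiplicities. Then

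$$P_-(G_tg_{G_t}\varphi)=P_-(G_tY_2M)=\tilde D_t^{-1}M.$$

The same holds with $g_{G_t}$ replaced by 1. Taking solutions of least norm gives polynomial matrices $\varphi_t,\psi_t$, continuous in $t$, with

$$\tilde D_tP_-(G_tg_{G_t}\varphi_t)=-\tfrac{d}{dt}\tilde D_t,\qquad \tilde D_tP_-(G_t\psi_t)=\tfrac{d}{dt}\tilde N_t.$$

For $H\in\mathcal A_p$ define

$$u_t(H)=P_-(Hg_H\varphi_t),\qquad \xi_t(H)=u_t(H)H+P_-(H\psi_t).$$

Then $\dot G_t=\xi_t(G_t)$.

*Step 4: two estimates.* Below, $c$ denotes constants independent of $t$, $H$ and $H'$. The Hankel operator of $u=u_t(H)=\sum u_sz^{-s}$ is also that of $Hg_H\varphi_t$, so its norm is at most $\|\varphi_t\|_\infty$. Its rank is at most $pm$, because $Du$ is polynomial for any model $(D,N)\in\Theta$ of $H$.

Each $u_s$ occurs once on the main block diagonal of this operator or on the next one. So, for unit vectors $x,y$, the sum $\sum_s|x^*u_sy|$ is at most twice the trace norm. This is the familiar bound by twice the sum of the Hankel singular values (compare [10]), and it gives

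$$\|u_t(H)\|_\infty\le2pm\|\varphi_t\|_\infty\le c.\tag{8}$$

By (7), $\|u_t(H)-u_t(H')\|\le c(1+\|H'\|_\infty)\|H-H'\|$. Moreover,

$$\xi_t(H)-\xi_t(H')=u_t(H)(H-H')+(u_t(H)-u_t(H'))H'+P_-((H-H')\psi_t).$$

Therefore

$$\|\xi_t(H)-\xi_t(H')\|\le c\,(1+\|H'\|_\infty)^2\,\|H-H'\|.\tag{9}$$

Only one of the two systems enters the constant.

*Step 5: the flow.* With $H=D^{-1}N$, consider on $\Theta$ the equations

$$\dot D=-D\,u_t(H),\qquad \dot N=D\,P_-(H\psi_t).$$

The right sides are polynomials of degree less than $p$. They are continuous in $t$ and, by Step 4, locally Lipschitz in $(D,N)$. Along a solution, $\dot H=\xi_t(H)$.

By (8), $D$ and $\|H\|$ remain bounded, and hence so does $N=DH$. Also $\frac{d}{dt}\det D=-\operatorname{tr}(u_t(H))\det D$, so $|\det D|$ remains bounded away from zero on the unit circle. Each solution thus stays in a compact subset of $\Theta$ and exists on all of $[0,1]$, whatever its initial time.

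Consequently every system of $\mathcal A_p$ is the initial value of a solution $H(t)$ of $\dot H=\xi_t(H)$ in $\mathcal A_p$ with $\sup_t\|H(t)\|_\infty<\infty$. For two such solutions, (9) and Gronwall's inequality give

$$\|H(t)-H'(t)\|\le c'\,\|H(0)-H'(0)\|,$$

where $c'$ depends only on the second solution. So $H(0)\mapsto H(1)$ is well defined and continuous at every point. Reversing time gives a continuous inverse. This homeomorphism takes $G_0$ to $G_1$. **Q.E.D.**

### 5.2 A chart around the diagonal system

Fix $\nu$, and let $n,k,\mu$ refer to $H^\nu$. Take

$$C\in\Lambda+\mathcal P_\nu^T,\qquad Q\in I+\mathcal P_\nu,\qquad R\in\ell^1,$$

close to $\Lambda$, $I$ and $0$. Thus column $j$ of $C-\Lambda$ has degree less than $n_j$, as in the overlapping parametrization of [9]. In the algebra of absolutely convergent Laurent series, define

$$\Psi(C,Q,R)=P_-\big((C+R)^{-1}Q\big).$$

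This is one step of a matrix continued fraction with remainder $R$, in the spirit of [1].

Put $L=C\Lambda^{-1}=I+\sum_{s\ge1} L_sz^{-s}$ and $J=L^{-1}=\sum_{s\ge0}J_sz^{-s}$. The free coefficients of $C$ are the $(L_s)_{ij}$ with $1\le s\le n_j$. Since $J_s=-L_s$ to first order, the $(J_s)_{ij}$ with $1\le s\le n_j$ are also local coordinates for $C$. Among them are the entries of the matrix

$$X=\big((J_s)_{ij}\big),\qquad\text{rows }(i,s)\text{ with }1\le s<p-n_i,\quad\text{columns }j\text{ with }n_j=p.$$

It has $\kappa=k-m+\mu$ rows and $\mu$ columns, and it may be empty. For a column $\gamma\in\mathbb R^m$, let $\gamma'$ collect the components with $n_i<p$, and $\gamma''$ those with $n_i=p$.

**Theorem 6.** *$\Psi$ is a homeomorphism from a neighborhood of $(\Lambda,I,0)$ onto a neighborhood of $H^\nu$ in $\ell^1$. If the neighborhood is small enough, $H=\Psi(C,Q,R)$ has the following properties:*

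1. *$n(H)=n+n(R)$.*
2. *If $R=0$, then $H\in\mathcal A_p$ and $\mu(H)=\dim\ker X$.*
3. *If $R=\gamma\beta^T/(z-\lambda)\ne0$, then $H\in\mathcal A_p$ if and only if $(\gamma',X\gamma'')\ne0$.*

**Proof:** The map $\Psi$ is analytic. Entry $(i,j)$ of its derivative at $(\Lambda,I,0)$ is

$$z^{-n_i}\delta Q_{ij}-z^{-n_i-n_j}\delta C_{ij}-z^{-n_i-n_j}\delta R_{ij}.$$

The three terms supply freely the coefficients of $z^{-s}$ for $1\le s\le n_i$, for $n_i<s\le n_i+n_j$, and for $s>n_i+n_j$. The derivative is thus an isomorphism onto $\ell^1$, and the inverse function theorem applies.

Near the base point, $C^{-1}=\Lambda^{-1}J$ and $(C+R)^{-1}$ have no positive powers, while $Q^{-1}$ has no negative ones. So a polynomial row $a$ lies in $E(H)$ exactly when $b=a(C+R)^{-1}$ is polynomial. It follows that $b\mapsto b(C+R)$ is an isomorphism from $E(R)$ onto $E(H)$. As $b(C+R)=bC(I+C^{-1}R)$ has the same degree as $bC$,

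$$d_l(H)=\dim(E(R)\cap W_l),\qquad W_l=\{b\in\mathbb R[z]^m:\deg bC<l\}.\tag{10}$$

The map $b\mapsto P_+(bL)$ is a bijection of polynomial rows, with inverse $b\mapsto P_+(bJ)$. Hence, for $l\ge p$, a basis of $W_l$ is

$$P_+(z^se_iJ),\qquad 0\le s<l-n_i,$$

where the $e_i$ are the unit rows. So $\dim W_l=lm-n$. The $W_l$ exhaust $\mathbb R[z]^m$, and letting $l\to\infty$ in (10) proves statement 1.

On this basis of $W_p$, the functional $b\mapsto b(\lambda)\gamma$ has the values $\sum_{l=0}^s\lambda^{s-l}(J_l\gamma)_i$. They all vanish exactly when $(J_s\gamma)_i=0$ for all $i$ and $0\le s<p-n_i$. Since $J_0=I$,

$$b(\lambda)\gamma=0\ \text{ for all }b\in W_p\iff(\gamma',X\gamma'')=0.\tag{11}$$

In statement 3, $E(R)$ is the kernel of this functional. By (10), $d_p(H)$ equals $k-1$ if the functional is nonzero on $W_p$, and $k$ otherwise. Now (2) gives the assertion.

If $R=0$, then $d_p(H)=k$, so $H\in\mathcal A_p$. A reduced basis of $E(H)$ has the form $UC$ with $U$ unimodular. The space $W_p$ is spanned by the $z^se_iU$ with $0\le s<p-n_i(H)$. Its values at $z=0$ therefore span a space of dimension $m-\mu(H)$. By (11), the annihilator of that space has dimension $\dim\ker X$. This proves statement 2. **Q.E.D.**

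### 5.3 Invariance of the McMillan degree

Any one index can be raised by an arbitrarily small perturbation. Let $D^0$ be a reduced basis for $H$, take $\lambda\in(0,1)$ with $\det D^0(\lambda)\ne0$ and a column $\beta\ne0$, and put

$$R=\frac{D^0(\lambda)^{-1}e_i^T\beta^T}{z-\lambda}.\tag{12}$$

Since $H$ and $R$ have no common pole,

$$E(H+R)=E(H)\cap E(R)=\{bD^0:b_i(\lambda)=0\}.$$

A reduced basis of this module is obtained by multiplying row $i$ of $D^0$ by $z-\lambda$. So $H+R$ has the indices of $H$, with $n_i$ replaced by $n_i+1$.

**Theorem 7.** *Let $\mathcal C$ be $\mathcal A_p$ or $\mathcal I_p$. Every homeomorphism between open subsets of $\mathcal C$ preserves the McMillan degree.*

**Proof:** For $d\le pm$, let $\mathcal C_d=\{H\in\mathcal C:n(H)\le d\}$. By descending induction on $d$, it suffices to show that $H$ has a compact neighborhood in $\mathcal C_d$ if and only if $n(H)=d$.

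If $n(H)=d$, then near $H$ the set $\mathcal C_d$ lies in $\mathcal S_d$. There it is defined by the open condition $\rho_p=d$ and, for $\mathcal I_p$, the closed condition $\rho_{p-1}<d$. So it is locally compact.

If $n(H)<d$, some $n_i$ is less than $p$. Given $\epsilon>0$, use (12) with $\lambda\to1$, scaling $\beta$ so that $\|R\|=\epsilon$. The residue of $R$ has norm $\epsilon\sqrt{1-\lambda^2}$. The systems $H+R\in\mathcal C_d$ thus converge to $H$ coefficient by coefficient while remaining at distance $\epsilon$ from it. They have no convergent subsequence. **Q.E.D.**

### 5.4 The number of indices equal to p

For $H\in\mathcal A_p$ of degree $n<pm$, put $\mathcal N=\mathcal A_p\cap\mathcal S_{n+1}$ and define

$$\omega(H)=\dim\varinjlim_{U\ni H}\mathrm H^*(U\cap\mathcal N;\mathbb Z/2),$$

where $U$ runs over the neighborhoods of $H$. By Theorem 7, $\omega$ is preserved by homeomorphisms between open subsets of $\mathcal A_p$.

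**Theorem 8.** *If $H\in\mathcal A_p$ is not generic, then $\omega(H)=2\big(m+\mu(H)\big)-4\big(m-k(H)\big)_+$.*

**Proof:** By Theorem 5 one may take $H=H^\nu$. All cohomology has coefficients in $\mathbb Z/2$.

*Step 1: passage to $\ell^1$.* Let $U_\epsilon$ and $V_\epsilon\subset U_\epsilon$ be the intersections of $\mathcal N$ with the open balls of radius $\epsilon$ about $H$ in $\ell^2$ and in $\ell^1$. For $0<t\le1$, the dilation $(\Delta_tG)(z)=G(z/t)$ preserves Kronecker indices. In either norm it is jointly continuous in $(t,G)$ and has operator norm at most one. For $t<1$ it is bounded from $\ell^2$ to $\ell^1$.

Given $\epsilon$, choose $t<1$ with $\|\Delta_sH-H\|_1<\epsilon/2$ for $t\le s\le1$. Then choose $\epsilon'<\epsilon/2$ with $\Delta_tU_{\epsilon'}\subset V_\epsilon$. The maps $\Delta_s$ give a homotopy between $\Delta_t$ and the inclusion, both as maps $U_{\epsilon'}\to U_\epsilon$ and as maps $V_{\epsilon'}\to V_\epsilon$. The first homotopy shows that the restriction

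$$\varinjlim\mathrm H^*(U_\epsilon)\to\varinjlim\mathrm H^*(V_\epsilon)$$

is injective, and the second that it is surjective. So $\omega$ can be computed in the chart of Theorem 6.

*Step 2: reduction to a projective space.* Use neighborhoods that are products of a ball $\mathcal B$ in $X$, a ball in the other coordinates of $(C,Q)$, and a ball in $R$. A remainder of degree one is determined by its pole $\lambda\in(-1,1)$, its norm $\|R\|_1>0$, and a pair of unit vectors $(\gamma,\beta)$ up to a common sign. By Theorem 6, the part of $\mathcal N$ in such a neighborhood is the product of a convex set with

$$Z=\{(X,\gamma,\beta):X\in\mathcal B,\ |\gamma|=|\beta|=1,\ (\gamma',X\gamma'')\ne0\}\big/\big((\gamma,\beta)\sim(-\gamma,-\beta)\big).$$

The condition is unchanged when $X$ is multiplied by a positive number, so shrinking the balls gives homotopy equivalences. Hence $\omega(H)=\dim\mathrm H^*(Z)$.

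The space $Z$ is the sphere bundle of a vector bundle over

$$Y=\{(X,[\gamma])\in\mathcal B\times\mathbb{RP}^{m-1}:(\gamma',X\gamma'')\ne0\},$$

and it has the section $\beta=\gamma$. The Gysin sequence [19] gives $\dim\mathrm H^*(Z)=2\dim\mathrm H^*(Y)$.

*Step 3: the cohomology of $Y$.* The vector $(\gamma',X\gamma'')$ has $m-\mu+\kappa=k$ components, each linear in $\gamma$. It is a section of the sum of $k$ copies of the dual tautological line bundle over $\mathcal B\times\mathbb{RP}^{m-1}$. At a zero one has $\gamma''\ne0$, so varying $\gamma'$ and $X$ shows that the section is transverse to zero. Its zero set $Y_0$ is a closed submanifold of codimension $k$. Scaling $X$ retracts $Y_0$ onto $\{0\}\times\mathbb{RP}^{\mu-1}$, and $Y_0$ is empty if $\mu=0$.

Write $\mathrm H^*(\mathcal B\times\mathbb{RP}^{m-1})=(\mathbb Z/2)[x]/(x^m)$. In the Thom–Gysin sequence

$$\cdots\to\mathrm H^{j-k}(Y_0)\xrightarrow{\ \iota_*\ }\mathrm H^j(\mathcal B\times\mathbb{RP}^{m-1})\to\mathrm H^j(Y)\to\cdots,$$

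the cohomology of $Y_0$ has dimension $\mu$ and is spanned by the restrictions $\iota^*x^l$. The class dual to $Y_0$ is the top Stiefel–Whitney class $x^k$, so $\iota_*\iota^*x^l=x^{l+k}$. Thus $\iota_*$ has rank $(m-k)_+$. This includes the case $\mu=0$, in which $k\ge m$. Therefore $\dim\mathrm H^*(Y)=m+\mu-2(m-k)_+$. **Q.E.D.**

### 5.5 Recovery of all the indices

**Proof of Theorem 4:** Let $H\in\mathcal C$ have indices $n_1\ge\dots\ge n_m$. For $0\le j\le m$ and every sufficiently small neighborhood $U$ of $H$ in $\mathcal C$,

$$\min\{n(G):G\in U,\ \mu(G)\ge j\}=jp+n_{j+1}+\dots+n_m.\tag{13}$$

Indeed, by (1), the sum of the $m-j$ smallest indices of $G$ equals $\max_{0\le l\le p}(\rho_l(G)-jl)$. This is lower semicontinuous, which gives the inequality $\ge$. Equality is attained by raising $n_1,\dots,n_j$ to $p$ through repeated small perturbations (12).

By (13), a homeomorphism between open subsets of $\mathcal C$ that preserves $n$ and $\mu$ at every point preserves all the indices. Theorem 7 shows that it preserves $n$. So, to prove that 3 implies 1, it remains to show that it preserves $\mu$.

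*The class $\mathcal A_p$.* If $k=0$ then $\mu=m$. If $k>0$, then $k$ and $\omega$ determine $\mu$, by Theorem 8. So 3 implies 1. Theorem 5 shows that 1 implies 2, and clearly 2 implies 3.

*The class $\mathcal I_p$.* By the case just proved, the homeomorphisms of Theorem 5 preserve the indices of every system. They therefore restrict to $\mathcal I_p$, so 1 implies 2, which implies 3.

Near a system with $k<m$, the classes $\mathcal I_p$ and $\mathcal A_p$ coincide (Remark 1), and $\mu$ is determined as before. For $k\ge m$, consider the local homology of $\mathcal I_p\cap\mathcal S_n$ at the system. It is invariant by Theorem 7, and it can be computed at $H^\nu$.

By Theorem 6 and (c), the germ of $\mathcal I_p\cap\mathcal S_n$ at $H^\nu$ is the germ at the origin of the algebraic cone

$$\{\ker X\ne0\}\subset\mathbb R^{2mn}.$$

Here $\kappa\ge\mu\ge1$. The complement of the cone is homotopy equivalent to the Stiefel manifold of orthonormal $\mu$-frames in $\mathbb R^\kappa$, whose cohomology modulo 2 has total dimension $2^\mu$ [14, Section 3.D]. By Alexander duality in the unit sphere, the local homology of the cone modulo 2 has total dimension $2^\mu-1$. This determines $\mu$, so 3 implies 1. **Q.E.D.**

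### 5.6 Some examples

**Example 2.** Let $m=3$ and $p=2$. Systems with indices $(2,2,0)$ and $(2,1,1)$ both have degree 4. They lie on the same manifold $\mathcal S_4$, and puncturing $\mathcal A_2$ at either one gives a homotopy sphere of dimension 29. They are nevertheless different singularities, since Theorem 8 gives $\omega=6$ for the first and $\omega=4$ for the second.

**Example 3.** Let $m=3$ and $p=3$. The indices $(3,2,0)$ and $(3,1,1)$ have the same $n$ and the same $\mu$. They are separated by (13) with $j=2$. Systems of degree 6 with two indices equal to 3 accumulate at a system of the first kind. Near a system of the second kind, two such indices require degree at least 7.

## 6 Conclusions

For stable systems with $m\ge2$ components, under the $\ell^2$ topology, the unordered Kronecker indices are a complete invariant of the local topology of both $\mathcal A_p$ and $\mathcal I_p$. The first class has $\binom{m+p}{m}$ types of point and the second has $\binom{m+p-1}{m-1}$. In each class only the generic type is a manifold point.

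Although no continuous choice of exact coefficients exists near a non-generic system, Theorem 2 gives one continuous choice of stable coefficients on the whole class as soon as any positive error is accepted.

The local homology of the irreducible class itself was computed here only for $n>m(p-1)$. The homeomorphisms of Theorem 5 are not claimed to be Lipschitz or to preserve invertibility of the MA part, and the classification under either of these requirements is left open.
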